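# How Many "Yes" or "No" Answers Does PAC Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis and Golowich showed that a partial concept class of VC dimension $d$ can be PAC learned with polynomially many calls to an oracle that reports only whether a dataset is realizable. They also showed that it can be learned agnostically if the oracle reports the minimum empirical risk. We determine how many calls are needed in both settings. At constant confidence, realizable learning to error $\epsilon$ takes $\Theta(d/\epsilon)$ calls, of total size $\tilde\Theta(d^2/\epsilon)$. The previous bound was $\tilde O(d^8/\epsilon)$ calls. Agnostic learning takes one call per prediction and none for training, and the optimal size of that call is $\Theta(d/\epsilon^2)$. Our algorithms attain these bounds with the optimal number of examples. Our lower bounds hold for total classes, however many examples the learner receives.

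## 1 Introduction

A standard way to separate the statistical and computational parts of learning is to give the learner an oracle for empirical risk minimization (ERM). Daskalakis and Golowich [DG24] showed that such an oracle never has to return a hypothesis. Realizable learning is possible with a *weak consistency oracle*, which says whether some concept fits a given dataset. Agnostic learning is possible with a *weak ERM oracle*, which returns the smallest empirical risk in the class. Their main theorem covers partial concept classes, for which ERM itself can fail. It bounds two resources: the number $n$ of examples, and the *oracle complexity*, meaning the total size of all queries. The second bound is $\mathrm{poly}(n)$.

In this paper we ask: how much does the learner have to hear from the oracle? We find that about one answer per training example is necessary and sufficient with a weak consistency oracle. With a weak ERM oracle, one bit suffices for a prediction.

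**Motivation.** Each oracle call stands for an optimization problem, so the number and size of the calls govern the cost of running the learner. These quantities also distinguish the two oracles, which look alike when only polynomial efficiency is required.

### 1.1 Overview of results

Let $d$ bound the VC dimension, let $\epsilon$ be the accuracy, and let $\delta$ be the failure probability. Put $D=d+\lceil\ln(8/\delta)\rceil$. All counts include training and one prediction.

- In the realizable setting, $O(D/\epsilon)$ examples and $O(D/\epsilon)$ weak consistency calls suffice. After training, each prediction takes $O(\log(1/\epsilon)\log(1/\delta))$ calls (Theorem 3.1, first part).
- In the agnostic setting, $O(D/\epsilon^2)$ examples and one weak ERM call of size $O(D/\epsilon^2)$ suffice (Theorem 3.1, second part). The hypothesis is deterministic on standard Borel domains and randomized on arbitrary ones.
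- Whatever the sample size, realizable learning needs $\Omega(d/\epsilon)$ weak consistency calls of size $\Omega(d)$. Agnostic learning needs total query size $\Omega(d/\epsilon^2)$ (Theorem 4.1).

The table compares the bounds for constant $\delta$. The entries for [DG24] are those given by the proof of their Theorem 3.1.

| Resource | [DG24] | Our upper bound | Our lower bound |
|---|---|---|---|
| Realizable, calls | $\tilde O(d^8/\epsilon)$ | $O(d/\epsilon)$ | $\Omega(d/\epsilon)$ |
| Realizable, total size | $\tilde O(d^9/\epsilon)$ | $O(d^2\log^2(1/\epsilon)/\epsilon)$ | $\Omega(d^2/\epsilon)$ |
| Agnostic, calls | $\tilde O(d^8/\epsilon^2+d^6/\epsilon^4)$ | $1$ | $1$ |
| Agnostic, total size | $\tilde O(d^9/\epsilon^6)$ | $O(d/\epsilon^2)$ | $\Omega(d/\epsilon^2)$ |

The saving in calls is not paid for with data. Our sample sizes match the classical lower bounds [AB99], whereas those of [DG24] are cubic in $d$.

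**Techniques.** The realizable learner greedily finds a set of $O(D)$ points on which eleven random labelings all remain realizable. These labelings define tests, each costing eleven calls, that reject most mistakes of a given hypothesis and very few correct labels. We stack $O(\log(1/\epsilon))$ levels of such tests, training each on the mistakes of the earlier ones, as in boosting by filtering [Sch90]. Running every level on every example would cost a logarithmic factor in calls. We avoid it by group testing [Dor43], since one "yes" can clear many correctly labeled examples.

Prediction through sets that remain shattered appears in [Han12, AHHM21]. Our analysis of the tests combines the union bound for sample compression [LW86] with an online-to-batch martingale [Lit89].

The agnostic learner is built on known tools. It uses the random playout of Cesa-Bianchi and Shamir [CS11], whose two calls we merge into one, and the conversion of leave-one-out bounds into PAC bounds from [ACSZ23, DKY24]. The validation step of [DKY24] would need many more calls, so we replace it by a rounding step that needs none. Related rounding appears in [LMZ24, Bla26]. Our version allows arbitrary atoms and loses no logarithm.

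**Related work.** The closest work is [DG24]. It was preceded by the reductions from learning to refutation of Vadhan [Vad17] and Kothari and Livni [KL18], which also exploit the rejection of random labels. Optimal sample complexity for partial classes, when access to the class is unrestricted, is due to [ACSZ23] in the realizable case and to Zou [Zou26] in the agnostic case. Oracle lower bounds are known for online and transductive online learning [AHR25, AHR26, Wu26]. They concern cumulative mistakes on an adversarial sequence, whereas ours concern one prediction from i.i.d. data.

**Open questions.** A factor $\log^2(1/\epsilon)$ remains between our bounds on total query size in the realizable case. Our lower bounds do not grow with $1/\delta$, so we claim tightness only for $2^{-O(d)}\le\delta\le 1/8$. They also concern the worst execution, and it would be interesting to determine the optimal expected number of calls.

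## 2 Preliminaries

A *partial concept class* is a nonempty set $\mathcal H\subseteq\{-1,1,*\}^{\mathcal X}$. It is *total* if $*$ never occurs. An example is a pair $z=(x,y)\in\mathcal X\times\{\pm1\}$, and we write $\bar z=(x,-y)$. Samples are sequences of examples, and $\cup$ denotes their concatenation. For a sample $S$, let
$$M(S)=\min_{h\in\mathcal H}\big|\{i:h(x_i)\ne y_i\}\big|.$$
The sample is *realizable* if $M(S)=0$. Subsamples of a realizable sample are realizable. The VC dimension is the largest size of a set of points all of whose $\pm1$ labelings are realizable. We make the usual measurability assumptions.

### 2.1 PAC learning

We follow [AHHM21, DG24]. A distribution $P$ on examples is *realizable* if every finite i.i.d. sample from it is almost surely realizable. Define
$$\mathrm{er}_P(H)=\Pr_{(x,y)\sim P}[H(x)\neq y],\qquad \mathrm{er}_P(\mathcal H)=\lim_{n\to\infty}\mathbb E_{S\sim P^n}[M(S)/n].$$
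The sequence in the limit is nondecreasing, as one sees by averaging over leave-one-out subsamples. For a *randomized hypothesis*, the error also averages over its coins.

A learner receives $S\sim P^n$, a random seed $R$ and a point $x$, and outputs $H_{S,R}(x)\in\{\pm1\}$. It is an *$(\epsilon,\delta)$-PAC learner* if, for every realizable $P$, we have $\mathrm{er}_P(H_{S,R})\le\epsilon$ with probability at least $1-\delta$ over $S$ and $R$. An *agnostic* learner must achieve $\mathrm{er}_P(H_{S,R})\le \mathrm{er}_P(\mathcal H)+\epsilon$ with this probability for every $P$.

### 2.2 Oracles

The learner accesses $\mathcal H$ only through an oracle. On a query sample $T$, the *weak consistency oracle* says whether $M(T)=0$, and the *weak ERM oracle* returns $M(T)/|T|$. The *size* of the call is $|T|$, counting repetitions. The *oracle complexity* is the total size of the calls made to compute $H_{S,R}(x)$ from scratch. Both it and the number of calls are measured in the worst case.

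## 3 Learning partial concept classes with few oracle calls

**Theorem 3.1 (Query-optimal learning).** *Let $d\ge1$, $\epsilon,\delta\in(0,1/2)$ and $D=d+\lceil\ln(8/\delta)\rceil$. There are learners with the following guarantees for every partial class on $\mathcal X$ of VC dimension at most $d$.*

1. *An $(\epsilon,\delta)$-PAC learner uses $O(D/\epsilon)$ examples and $O(D/\epsilon)$ weak consistency calls. Its oracle complexity is $O(D^2\log^2(1/\epsilon)/\epsilon)$. Only $O(\log(1/\epsilon)\log(1/\delta))$ of its calls depend on the test point.*
2. *If $\mathcal X$ is a Borel subset of $\mathbb R$, an agnostic $(\epsilon,\delta)$-PAC learner uses $O(D/\epsilon^2)$ examples and at most one weak ERM call. The call has size $O(D/\epsilon^2)$, and only one bit of its answer is used. For arbitrary $\mathcal X$, the same holds with a randomized hypothesis.*

Every standard Borel space, such as a countable set or $\mathbb R^k$, can be encoded as a Borel subset of $\mathbb R$.

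This section presents the main subroutine for each part. The proof of the theorem is completed in Appendix E.

### 3.1 An oracle-efficient test for wrong labels

Suppose the mistakes of our current hypothesis are distributed according to $Q$. We want a test that usually rejects $\bar z$ when $z\sim Q$, and rarely rejects $z$ when $z\sim P$. Throughout, $m=512D$ and $K=11$.

> **Algorithm 1: BuildTests.** The input consists of examples $z_j=(x_j,y_j)$ and blocks $W_j$ of $s$ examples each, for $j\in[m]$.
>
> 1. Draw independent uniform signs $u_{k,j}$ for $k\in[K]$ and $j\in[m]$. Set $B=\emptyset$.
> 2. For $j=m,m-1,\dots,1$:
>    - For each $k$, let $T_{j,k}$ consist of all $z_i$ and $W_i$ with $i<j$, together with the examples $(x_i,u_{k,i})$ for $i\in B$, $i>j$.
>    - Say that a sample $A$ *passes test $j$* if $T_{j,k}\cup A$ is realizable for every $k\in[K]$.
>    - If $\bar z_j$ passes test $j$, add $j$ to $B$.
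> 3. Return the $m$ tests.

Testing a sample of size at most $s$ takes $K$ calls, each of size at most $2ms$. BuildTests performs $m$ such tests. Subsamples of a passing sample also pass.

For a random variable $Y$, write $\|Y\|_D=(\mathbb E|Y|^D)^{1/D}$.

**Theorem 3.2 (Guarantee for the tests).** *Let $P$ be realizable and let $Q$ be absolutely continuous with respect to $P$. Run BuildTests on independent inputs $z_j\sim Q$ and $W_j\sim P^s$. For the resulting tests, define*
$$\alpha_j=\Pr_{z\sim Q}[\bar z\text{ passes test }j],\qquad \lambda_j=-\ln\Pr_{W\sim P^s}[W\text{ passes test }j].$$
*Let $\alpha$ and $\lambda$ be their averages over $j\in[m]$. Then $\|\alpha\|_D\le1/4$ and $\|\lambda\|_D\le1$.*

**Analyzing BuildTests.** An index enters $B$ only when both of its labels are compatible with all $K$ samples $T_{j,k}$. All $K$ random labelings of $B$ are therefore realizable, which forces $|B|=O(D)$ with high probability.

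Once $B$, its points and the signs are fixed, test $j$ depends only on inputs preceding position $j$. Read forwards, the tests thus form an online predictor that accepts every $W_j$ and rejects $\bar z_j$ for every $j\notin B$. There are only $2^{O(D)}$ choices of $B$, however long the blocks are. Taking a union bound over them gives a rejection rate of $O(1/s)$ on correct labels, with no logarithmic loss. Appendix B gives the details.

### 3.2 A predictor that makes one call

> **Algorithm 2: OneCall$(S,x)$.**
>
> 1. Draw $j$ uniformly from $\{0,\dots,|S|\}$. Obtain $T$ from $S$ by giving independent uniform labels to a uniformly random set of $j$ positions.
> 2. Draw a uniform sign $b$ and query $T\cup T\cup\{(x,b)\}$.
> 3. Return $b$ if $M(T\cup T\cup\{(x,b)\})$ is even, and $-b$ otherwise.

Because $T$ is doubled, the parity reveals whether some empirical risk minimizer for $T$ gives $x$ the label $b$.

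**Theorem 3.3 (Leave-one-out guarantee).** *There is an absolute constant $C$ such that, for every sample $S$ of length $t$,*
$$\frac1t\sum_{i=1}^t\Pr[\mathrm{OneCall}(S_{-i},x_i)\ne y_i]\le\frac{M(S)}t+C\sqrt{\frac dt}.$$

The proof is in Appendix D.

## 4 Lower bounds

**Theorem 4.1 (Oracle lower bounds).** *Let $d,n\ge1$, $\epsilon\le1/16$, $\delta\le1/8$ and $|\mathcal X|=4(n+1)^2$. Consider learners that use $n$ examples and succeed for every total class on $\mathcal X$ of VC dimension at most $d$.*

1. *Every $(\epsilon,\delta)$-PAC learner with a weak consistency oracle makes, in some execution, more than $d/(128\epsilon)$ calls of size at least $d/3$. Its oracle complexity therefore exceeds $d^2/(384\epsilon)$.*
2. *Every agnostic $(\epsilon,\delta)$-PAC learner with a weak ERM oracle has oracle complexity greater than $d/(1536\epsilon^2)$.*

For the first part, we hide a region of mass about $8\epsilon$ in which the class tolerates about $d/2$ wrong labels. To predict there, the learner must find enough points of the region to exhaust this allowance. A wrong label outside the region produces an uninformative "no". For the second part, we mask the labels so that an example is useless until its point is sent to the oracle. Both proofs are in Appendix F.

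## A Helpful lemmas

We use two facts about a nonnegative random variable $Y$. Markov's inequality gives $\Pr[Y>e\|Y\|_D]\le e^{-D}$. Also, if the $D$-norm of $Y$ conditional on some information is at most $V$, then $\|Y\|_D\le\|V\|_D$.

**Lemma A.1.** *If $Y\ge0$ and $\mathbb Ee^Y\le e^a$, then $\|Y\|_D\le a+D$. For a sum $Y$ of independent indicators, the hypothesis holds with $a=(e-1)\mathbb EY$.*

*Proof.* We have $Y\le a+(Y-a)_+$ and $(Y-a)_+^D\le D^De^{Y-a}$. The second claim follows from $1+(e-1)p\le e^{(e-1)p}$. ∎

**Lemma A.2 (Sauer–Shelah).** *If $d\le D\le t$, then any $t$ points have at most $(et/D)^D$ realizable labelings in $\{\pm1\}^t$.*

**Lemma A.3 (One-inclusion learner; [HLW94, AHHM21]).** *A partial class of VC dimension at most $d$ has a deterministic learner, with unrestricted access to the class, whose expected error from $k$ examples of any realizable distribution is at most $d/(k+1)$.*

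We use this learner only in the analysis.

## B Proof of Theorem 3.2

**An invariant.** Let $B$ denote the final set. For $0\le j\le m$, let $C_{j,k}$ consist of all $z_i$ and $W_i$ with $i\le j$, together with $(x_i,u_{k,i})$ for $i\in B$, $i>j$. We claim that almost surely every $C_{j,k}$ is realizable.

For $j=m$ this holds because $P$ is realizable and $Q\ll P$. Suppose it holds for some $j\ge1$. Since $C_{j,k}=T_{j,k}\cup\{z_j\}\cup W_j$, both $z_j$ and $W_j$ pass test $j$. If $j\notin B$, then $C_{j-1,k}=T_{j,k}$, which is realizable. If $j\in B$, then $\bar z_j$ passes too. In that case $C_{j-1,k}=T_{j,k}\cup\{(x_j,u_{k,j})\}$ is realizable whichever sign $u_{k,j}$ has. This proves the claim.

Consequently, almost surely:

- (a) $W_j$ passes test $j$ for every $j$;
- (b) $\bar z_j$ fails test $j$ for every $j\notin B$;
- (c) the sample $(x_i,u_{k,i})_{i\in B}$ is realizable for every $k$.

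**The size of $B$.** The number of subsets of $[m]$ of size at most $16D$ is at most $(32e)^{16D}\le e^{72D}$. Fix the inputs and a set of exactly $16D$ indices. By Lemma A.2, a uniform labeling of this set is realizable with probability at most $(16e)^D2^{-16D}\le e^{-7D}$. The $K=11$ labelings are independent, so (c) and a union bound give
$$\Pr[|B|>16D]\le e^{72D-77D}=e^{-5D}.\tag{1}$$

**Generalization.** Fix $I\subseteq[m]$. Define tests as in Algorithm 1 with $I$ in place of $B$, and let $\alpha_j^I,\lambda_j^I$ be their parameters. On the event $B=I$, these are the actual tests.

Let $\mathcal F_j$ be generated by all the signs, the examples $(z_i)_{i\in I}$, and $(z_i,W_i)_{i\le j}$. The $j$th test for $I$ is $\mathcal F_{j-1}$-measurable. The block $W_j$ is independent of $\mathcal F_{j-1}$, and so is $z_j$ when $j\notin I$. Hence, with the convention $0\cdot\infty=0$,
$$\mathbb E\big[\mathbf 1\{W_j\text{ passes}\}\,e^{\lambda_j^I}\mid\mathcal F_{j-1}\big]\le1,$$
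$$\mathbb E\big[\mathbf 1\{\bar z_j\text{ fails}\}\,e^{\alpha_j^I}\mid\mathcal F_{j-1}\big]=(1-\alpha_j^I)e^{\alpha_j^I}\le1\qquad(j\notin I).$$
The variables inside these expectations are $\mathcal F_j$-measurable. So the product of the first kind over all $j$ has mean at most one, as does the product of the second kind over $j\notin I$. By (a) and (b), all the indicators equal one when $B=I$. Therefore
$$\mathbb E\big[\mathbf 1\{B=I\}e^{m\lambda}\big]\le1,\qquad \mathbb E\big[\mathbf 1\{B=I\}e^{\sum_{j\notin B}\alpha_j}\big]\le1.\tag{2}$$

Summing the first inequality over $I$ gives $\mathbb Ee^{m\lambda}\le2^m$. By Lemma A.1, $\|\lambda\|_D\le\ln2+1/512<1$.

Next let $Y=\mathbf 1\{|B|\le16D\}\sum_{j\notin B}\alpha_j$. Summing the second inequality over $|I|\le16D$ gives $\mathbb Ee^Y\le1+e^{72D}\le e^{73D}$, so $\|Y\|_D\le74D$. Since $\alpha\le\mathbf 1\{|B|>16D\}+(16D+Y)/m$, inequality (1) yields
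$$\|\alpha\|_D\le e^{-5}+90/512<1/4.\qquad∎$$

## C Boosting

We construct randomized hypotheses $g_0,\dots,g_L$, starting from $g_0\equiv1$.

> **Algorithm 3: Cascade.** For $\ell=1,\dots,L$:
>
> 1. Draw $N_\ell=8m2^\ell$ fresh examples. Evaluate $g_{\ell-1}$ on each with independent coins, using the procedure of Section C.2.
> 2. If fewer than $m$ are misclassified, call level $\ell$ *inactive* and set $g_\ell=g_{\ell-1}$.
> 3. Otherwise, run BuildTests on the first $m$ misclassified examples and $m$ fresh blocks of length $s=2^\ell$. To compute $g_\ell(x)$, compute $b=g_{\ell-1}(x)$ and draw a uniform $j\in[m]$. Return $b$ if $(x,b)$ passes test $j$ of this level, and $-b$ otherwise.

The algorithm uses $O(D2^L)$ examples. Write $\beta_\ell=\mathrm{er}_P(g_\ell)$.

### C.1 Generalization error of Cascade

**Lemma C.1.** *If $P$ is realizable, then $\|\beta_\ell\|_D\le6\cdot2^{-\ell}$ for every $\ell$.*

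*Proof.* Condition on the first $\ell-1$ stages. If $\beta_{\ell-1}>0$, let $Q\ll P$ be the law of $z\sim P$ given that $g_{\ell-1}$ misclassifies it. Given which positions are misclassified in step 1, the examples in those positions are i.i.d. from $Q$. So Theorem 3.2 applies conditionally on the level being active.

On an active level, $g_\ell$ errs only if a wrong label passes or a correct label fails. Every example in a passing block passes, so $z\sim P$ fails test $j$ with probability at most $1-e^{-\lambda_j/s}\le\lambda_j/s$. Thus
$$\beta_\ell\le\alpha\beta_{\ell-1}+\lambda2^{-\ell}.$$
The conditional $D$-norm of $\beta_\ell\mathbf 1\{\text{active}\}$ is therefore at most $\beta_{\ell-1}/4+2^{-\ell}$.

If $\beta_{\ell-1}\ge2^{-\ell}$, step 1 finds at least $8m$ mistakes in expectation. By a Chernoff bound, the level is then inactive with probability at most $e^{-m}\le12^{-D}$. So for every value of $\beta_{\ell-1}$, the conditional norm of $\beta_\ell\mathbf 1\{\text{inactive}\}$ is at most $\beta_{\ell-1}/12+2^{-\ell}$.

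Adding the two bounds gives $\|\beta_\ell\|_D\le\|\beta_{\ell-1}\|_D/3+2\cdot2^{-\ell}$. The lemma follows by induction from $\beta_0\le1$. ∎

### C.2 Oracle complexity of Cascade

To carry out step 1 on examples $z_1,\dots,z_N$, give each example the current label $1$ and process the active levels $r<\ell$ in increasing order. At level $r$, draw independent uniform indices $j(i)\in[m]$ for $i\in[N]$, and do the following.

- **Individual tests.** For each $i$ whose current label is wrong, apply test $j(i)$ to $\bar z_i$.
- **Pooled tests.** For each $j$, take all $z_i$ with $j(i)=j$, with their true labels and regardless of their current labels. Divide them in order into pools of size $2^r$, with at most one smaller pool. Apply test $j$ to each pool. Whenever a set of size at least two fails, split it by position into two nearly equal halves and test both.

Subsamples of passing samples pass, so the pooled tests determine for every $i$ whether $z_i$ passes test $j(i)$. We therefore know which current labels fail, and we flip those. This computes the required evaluations exactly.

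**Lemma C.2.** *If $P$ is realizable, the number of calls made by Cascade has $D$-norm $O(D2^L)$. Their total size has $D$-norm $O(D^22^LL^2)$.*

*Proof.* Fix $r<\ell$ and put $N=N_\ell$ and $s=2^r$. We count the tests of level $r$ performed during stage $\ell$. Condition on the first $\ell-1$ stages. Let $\lambda_j$ and $\lambda$ be the parameters of level $r$. An inactive level needs no tests, and for it we set $\lambda=0$.

On an active level, the number of individual tests is binomial with mean $N\beta_{r-1}$. By Lemmas A.1 and C.1, its unconditional norm is at most $24N/s+D$.

For the pooled tests, consider the complete splitting tree of each pool, including sets that are never tested. These trees depend only on the indices $j(i)$. Let $F_h$ be the number of failing sets at depth $h$. The number of pooled tests is at most
$$N/s+m+2\sum_{h=0}^{r-1}F_h.\tag{3}$$

Suppose a sample from $P^a$, where $1\le a\le s$, fails test $j$ with probability $f$. A passing block contains $\lfloor s/a\rfloor$ disjoint passing samples of length $a$, so $e^{-\lambda_j}\le(1-f)^{\lfloor s/a\rfloor}$. Hence
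$$f\le a\theta_j,\qquad\text{where }\theta_j=\min\{1,2\lambda_j/s\}.$$
The sets at depth $h$ are disjoint, so given the indices they fail independently. Lemma A.1 and the inequality $e^{(e-1)v}\le1+5v$ for $v\in[0,1]$ give, under our conditioning,
$$\mathbb Ee^{F_h}\le\mathbb E\exp\Big((e-1)\sum_{i=1}^N\theta_{j(i)}\Big)\le\Big(1+\frac5m\sum_{j=1}^m\theta_j\Big)^N\le e^{10N\lambda/s}.$$
By Lemma A.1 and Theorem 3.2, the unconditional norm of $F_h$ is at most $10N/s+D$.

Since $N/s\ge m\ge D$, these bounds and (3) show that the number of level-$r$ tests in stage $\ell$ has norm $O(rN_\ell2^{-r})$. Each test makes $K$ calls of size at most $2m2^r$. Including the calls of BuildTests, the triangle inequality bounds the two norms in the lemma by
$$\sum_{\ell\le L}O\Big(m+N_\ell\sum_{r<\ell}r2^{-r}\Big)=O(D2^L)$$
and
$$\sum_{\ell\le L}O\Big(m^22^\ell+mN_\ell\sum_{r<\ell}r\Big)=O(D^22^LL^2).\qquad∎$$

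## D Proof of Theorem 3.3

We first bound how well a partial class fits random labels. A Rademacher bound of this kind without logarithms is due to Zou [Zou26], who uses chaining. We include a proof in the form we need. It uses boosting to approximate partial concepts by total ones, as in [AHMW26], and a change of measure in the spirit of [AAV18].

**Lemma D.1.** *For any $x_1,\dots,x_t$ and uniform $\sigma\in\{\pm1\}^t$, we have $\mathbb EM\big((x_i,\sigma_i)_{i\le t}\big)\ge t/2-C\sqrt{dt}$ for an absolute constant $C$.*

*Proof.* Let $A^*\subseteq[t]$ be a largest set of indices on which the sample is realizable, so that $|A^*|=t-M$. We may assume $t>d$ and $\mathbb E|A^*|\ge t/2+1$. Put $A=A^*$ if $|A^*|\ge t/4$, and $A=\emptyset$ otherwise. McDiarmid's inequality gives $\Pr[|A^*|<t/4]\le e^{-t/8}$, so
$$\mathbb E|A|\ge\mathbb E|A^*|-1\ge t/2.\tag{4}$$

We define vectors $F_r\in\mathbb Z^t$, starting from $F_0=0$, and weights $w_r(i)=\mathbf 1\{i\in A\}2^{-\sigma_iF_r(i)}$. In round $r\ge1$, draw $9d$ independent pairs $(i,\sigma_i)$, choosing $i$ with probability proportional to $w_{r-1}(i)$. If $A=\emptyset$, draw the pairs uniformly from $[t]\times\{\pm1\}$ instead. Give the corresponding examples to the learner of Lemma A.3, extended in a fixed way to unrealizable inputs. Add its vector of predictions on $x_1,\dots,x_t$ to $F_{r-1}$ to obtain $F_r$.

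Each round multiplies the expected total weight by at most $\frac89\cdot\frac12+\frac19\cdot2=\frac23$. Let $v_r=\mathrm{sign}(F_r)$, with $\mathrm{sign}(0)=1$, and let $A_r=\{i:v_r(i)=\sigma_i\}$. Every $i\in A\setminus A_r$ has $w_r(i)\ge1$, so
$$\mathbb E|A\setminus A_r|\le(2/3)^rt.\tag{5}$$

Given $\sigma$ and the past, a pair drawn in round $r$ takes any particular value with probability at most $4^r/t$. Compare the joint law of $\sigma$ and the pairs of the first $r$ rounds with the law under which all of them are independent and uniform. The density is at most $e^{I_r}$, where $I_r=9d\sum_{q=1}^r\ln(2\cdot4^q)=O(dr^2)$. So for every vector $v$ determined by those pairs and every $\theta>0$,
$$\mathbb E\exp\big(\theta\langle v,\sigma\rangle-\theta^2|v|^2/2\big)\le e^{I_r},$$
where $|v|$ is the Euclidean norm. Applying Jensen's inequality and optimizing $\theta$ gives
$$\mathbb E\langle v,\sigma\rangle\le\sqrt{2I_r\,\mathbb E|v|^2}.\tag{6}$$

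Since $|A_r|=(t+\langle v_r,\sigma\rangle)/2$, inequality (6) shows that $\mathbb E|A_r|\le t/2+O(r\sqrt{dt})$. Together with (4) and (5), this gives
$$\mathbb E|A_r\triangle A|=\mathbb E|A_r|-\mathbb E|A|+2\mathbb E|A\setminus A_r|\le O(r\sqrt{dt})+2(2/3)^rt.$$

Now $|v_r-v_{r-1}|^2=4|A_r\triangle A_{r-1}|\le4|A_r\triangle A|+4|A_{r-1}\triangle A|$. Apply (6) to these differences for $r\le J=\lceil\log_{3/2}(t/d)\rceil$. As $\mathbb E\langle v_0,\sigma\rangle=0$,
$$\mathbb E\langle v_J,\sigma\rangle\le O(\sqrt{dt})\sum_{r=1}^J\Big(r^{3/2}(d/t)^{1/4}+r(2/3)^{r/2}\Big)=O(\sqrt{dt}).$$
Finally, (4) and (5) give $\mathbb E|A^*|\le\mathbb E|A_J|+d+1\le t/2+O(\sqrt{dt})$. ∎

*Proof of Theorem 3.3.* Fix $T$ and $x$, and let $\Delta_b=M(T\cup\{(x,b)\})-M(T)$. This equals $0$ if some minimizer for $T$ gives $x$ the label $b$, and $1$ otherwise. Also $M(T\cup T\cup\{(x,b)\})=2M(T)+\Delta_b$. So, averaging over $b$, the output differs from a given label $y$ with probability
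$$\tfrac12\Delta_y+\tfrac12(1-\Delta_{-y})=\tfrac12+M(T\cup\{(x,y)\})-\mathbb E_\sigma M(T\cup\{(x,\sigma)\}),$$
where $\sigma$ is a uniform sign.

Let $M_j$ be the expected value of $M$ after $j$ uniformly chosen positions of $S$ receive random labels. Choose $i\in[t]$ uniformly, and then a uniform $j$-subset $J$ of $[t]\setminus\{i\}$. Both $J$ and $J\cup\{i\}$ are uniform subsets of $[t]$ of their respective sizes. The leave-one-out error therefore equals
$$\frac1t\sum_{j=0}^{t-1}\Big(\frac12+M_j-M_{j+1}\Big)=\frac12+\frac{M(S)-M_t}t.$$
Lemma D.1 gives the required lower bound on $M_t$. ∎

## E Proof of Theorem 3.1

### E.1 Realizable setting

Run Cascade with $L=\lceil\log_2(600/\epsilon)\rceil$. If the number of calls or their total size is about to exceed $e$ times its bound in Lemma C.2, stop and output a constant hypothesis. Apply Markov's inequality and Lemmas C.1 and C.2 to the run without stopping. With probability at least $1-3e^{-D}$, neither limit is exceeded and $\beta_L\le6e2^{-L}$.

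Fixing one index $j$ at each active level turns $g_L$ into a deterministic hypothesis. If the indices are uniform, its expected error is $\beta_L$. Draw $t=\lceil32\ln(2/\delta)\rceil$ such hypotheses independently and output their majority vote $H$.

Call a hypothesis *good* if its error is at most $8\beta_L$. Each is good with probability at least $7/8$. By Hoeffding's inequality, at least $3t/4$ are good with probability at least $1-\delta/2$. In that case, at least $t/4$ good hypotheses err wherever $H$ errs, so
$$\mathrm{er}_P(H)\le32\beta_L\le\epsilon.$$
The total failure probability is at most $3e^{-D}+\delta/2\le\delta$.

Evaluating $H(x)$ takes at most $KLt$ calls, of total size $O(tD2^L)$. These are the only calls that depend on $x$. Since $t=O(D)$ and $2^L=O(1/\epsilon)$, all the stated bounds follow. ∎

### E.2 Rounding without the oracle

**Lemma E.1.** *Let $\mathcal X\subseteq\mathbb R$ be Borel, let $0<\eta\le1/4$, and let $G(x,\omega)$ be a randomized hypothesis with seed $\omega$. From $3n$ fresh examples, and without evaluating $G$, one can construct a deterministic hypothesis $H$ such that*
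$$\Pr[\mathrm{er}_P(H)>\mathrm{er}_P(G)+19\eta]\le3e^{-n\eta^2}.$$
*Evaluating $H$ takes at most one evaluation of $G$.*

*Proof.* The first $n$ sample points divide $\mathbb R$ into cells: the singletons they occupy and at most $n+1$ open intervals. Give each cell an independent seed $\omega$, and set $H=G(\cdot,\omega)$ on that cell.

Next draw a $\mathrm{Poisson}(n)$ number of further examples. For each singleton cell $\{x\}$, let $Y_x$ be the sum of their labels at $x$. Independently, with probability $1-e^{-\eta|Y_x|}$, overwrite $H(x)$ by $\mathrm{sign}(Y_x)$. The Poisson number exceeds $2n$ with probability at most $e^{-n/3}$. We count that as a failure and analyze the untruncated construction.

The difference $\Delta=\mathrm{er}_P(H)-\mathrm{er}_P(G)$ is a sum of contributions from the cells. Given the partition, these are independent. Put $\theta=n\eta$.

*Singletons.* Fix a cell $\{x\}$ and let $w=P(x,1)+P(x,-1)$ and $a=P(x,1)-P(x,-1)$. If $a=0$, the contribution is zero. By symmetry, assume $a>0$. With $q=\Pr_\omega[G(x,\omega)=-1]$, the contribution is $\xi=a(\mathbf 1\{H(x)=-1\}-q)$. For $0\le\kappa\le1$,
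$$\mathbb Ee^{-\kappa Y_x}=e^{nw(\cosh\kappa-1)-na\sinh\kappa}\le e^{nw\kappa^2-na\kappa}.\tag{7}$$

Put $\tau=\theta a$ and $u=nw\eta^2$. Taking $\kappa=\eta$ in (7) gives $\mathbb Ee^{-\eta|Y_x|}\le e^{u-\tau}$. Taking $\kappa=a/(2w)$ and using $(-Y_x)_+\le e^{-\kappa Y_x}/(e\kappa)$ gives
$$\eta\,\mathbb E(-Y_x)_+\le\frac{\eta w}a\,e^{-na^2/(4w)}\le\frac u\tau\,e^{u-\tau},$$
because $na^2/(4w)+u\ge\tau$. It follows that
$$p:=\Pr[H(x)=-1]\le q\,\mathbb Ee^{-\eta|Y_x|}+\eta\,\mathbb E(-Y_x)_+\le(q+u/\tau)e^{u-\tau}.$$
Since $e^\tau-1\le\tau e^\tau$,
$$\mathbb Ee^{\theta\xi}=e^{-\tau q}\big(1+(e^\tau-1)p\big)\le e^{-\tau q}\big(1+(\tau q+u)e^u\big)\le e^{2u}.$$
The product of these bounds over all singletons is at most $e^{2n\eta^2}$.

*Intervals.* The contribution $\xi$ of an interval cell of mass $w$ has mean zero and range of length at most $w$. By Hoeffding's lemma and the trivial bound,
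$$\ln\mathbb Ee^{\theta\xi}\le\min\{\theta^2w^2/8,\ \theta w\}.$$

Generate the first $n$ points by applying the quantile function of the marginal of $P$ to uniform variables. The mass of each open interval is then at most the corresponding spacing of the uniform variables. These spacings can be written as $E_i/\sum_{j=0}^nE_j$, with $E_0,\dots,E_n$ independent standard exponentials.

The event $\mathcal E=\{\sum_jE_j\ge n/2\}$ fails with probability at most $e^{n/2}2^{-n}\le e^{-n/6}$. On $\mathcal E$, the $i$th interval has $\theta w\le2\eta E_i$. Using $e^v\le1+ve^v$ and $\eta\le1/4$,
$$\mathbb E\exp\big(\min\{\eta^2E_i^2/2,\ 2\eta E_i\}\big)\le1+\tfrac{\eta^2}2\,\mathbb E\big[E_i^2e^{E_i/2}\big]=1+8\eta^2.$$

Combining both kinds of cells gives
$$\mathbb E[\mathbf 1_{\mathcal E}\,e^{\theta\Delta}]\le e^{2n\eta^2+8(n+1)\eta^2}\le e^{18n\eta^2}.$$
Hence $\Pr[\mathcal E\text{ and }\Delta>19\eta]\le e^{-n\eta^2}$. Each of the other two failure probabilities is also at most $e^{-n\eta^2}$. ∎

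### E.3 Agnostic setting

Let $C$ be the constant of Theorem 3.3. Put $n=\lceil(C+24)^2D/\epsilon^2\rceil$ and $\eta=\sqrt{D/n}\le1/4$. Draw $S=(z_1,\dots,z_{2n})$. The randomized hypothesis $G$ picks $t$ uniformly from $\{n+1,\dots,2n\}$ and runs OneCall on $(z_1,\dots,z_{t-1})$. It makes one call, of size less than $4n$.

We apply the forward and reverse martingale argument of [ACSZ23, DKY24]. Let $\ell_t$ be the probability, over the coins of OneCall, that the predictor built from $z_1,\dots,z_{t-1}$ errs on $z_t$. Choose $h^*\in\mathcal H$ attaining $M(S)$ as a function of the multiset of examples, and let $\ell_t^*=\mathbf 1\{h^*(x_t)\ne y_t\}$. With sums over $n<t\le2n$, each of the following holds with probability at least $1-e^{-D}$.

1. $\mathrm{er}_P(G)\le\frac1n\sum_t\ell_t+\eta$. This is the Azuma–Hoeffding inequality, since $\mathbb E[\ell_t\mid z_1,\dots,z_{t-1}]$ is the error of the $t$th predictor.

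2. $\frac1n\sum_t(\ell_t-\ell_t^*)\le(C+2)\eta$. Condition on the multiset and reveal $z_{2n},z_{2n-1},\dots$ in turn. Each $z_t$ is uniform among the $t$ remaining examples. Revealing it determines $\ell_t$, because the law of OneCall does not depend on the order of its input. By Theorem 3.3, $\ell_t-\ell_t^*$ has conditional mean at most $C\sqrt{d/t}\le C\eta$. Apply Azuma–Hoeffding again.

3. $\frac1n\sum_t\ell_t^*\le M(S)/(2n)+\eta$. This is Hoeffding's inequality for sampling without replacement, conditionally on the multiset.

4. $M(S)/(2n)\le\mathrm{er}_P(\mathcal H)+\eta$. This follows from McDiarmid's inequality and $\mathbb EM(S)/(2n)\le\mathrm{er}_P(\mathcal H)$.

Thus $\mathrm{er}_P(G)\le\mathrm{er}_P(\mathcal H)+(C+5)\eta$ with probability at least $1-4e^{-D}$. This proves the claim for randomized hypotheses on arbitrary domains.

If $\mathcal X\subseteq\mathbb R$ is Borel, apply Lemma E.1 to $G$. We obtain a deterministic hypothesis with excess error at most $(C+24)\eta\le\epsilon$, with probability at least $1-7e^{-D}\ge1-\delta$. The learner uses $5n$ examples and at most one call. ∎

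## F Proof of Theorem 4.1

In both parts the marginal distribution on $\mathcal X$ is uniform. The $n$ training points and the test point $x$ are then all distinct with probability at least $7/8$. Let $H$ be the learner's hypothesis.

### F.1 Lower bound for realizable learning

**The class.** Put $\rho=8\epsilon\le1/2$, $k=\lceil d/2\rceil$ and $k_0=\lfloor d/2\rfloor$. Choose $c\in\{\pm1\}^{\mathcal X}$ uniformly. Independently, form $U\subseteq\mathcal X$ by including each point independently with probability $\rho$. Define:

- $\mathcal H_0$, the total functions taking the value $1$ at fewer than $k_0$ points;
- $\mathcal H_1$, the total functions differing from $c$ at no more than $k$ points, all of them in $U$.

The class is $\mathcal H_0\cup\mathcal H_1$, and the target is $c$. On any $d+1$ points, the number of realizable labelings is at most
$$\sum_{i<k_0}\binom{d+1}i+\sum_{i\le k}\binom{d+1}i=2^{d+1}-\binom{d+1}{k_0}.$$
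So the VC dimension is at most $d$.

For fixed $c$ and $U$, the PAC guarantee bounds the expected mass of errors inside $U$ by $\epsilon+\delta|U|/|\mathcal X|$. Averaging and dividing by $\rho$ gives
$$\Pr[H(x)\ne c(x)\mid x\in U]\le\epsilon/\rho+\delta\le1/4.\tag{8}$$

Call a query *trivial* if it is empty, gives some point both labels, or is realized by $\mathcal H_0$. Its answer does not depend on $c$ or $U$. Every nontrivial query has size at least $\max\{1,k_0\}\ge d/3$. Suppose, for a contradiction, that the learner always makes at most $q=d/(128\epsilon)$ nontrivial queries.

**A simulation.** Condition on $x\in U$ and on $x$ not being a training point. We simulate the oracle without looking at $c(x)$. For a nontrivial query, let $F$ be the set of points other than $x$ that it labels differently from $c$. Inspect the points of $F$ in a fixed order. Answer "no" at the first point outside $U$, and "yes" if there is none. Abort the simulation as soon as $k$ distinct members of $U\setminus\{x\}$ have been found in total.

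Every answer given before aborting is correct for both values of $c(x)$. This is clear for "no". For "yes", we have $F\subseteq U$ and $|F|\le k-1$, so $\mathcal H_1$ can also accommodate a wrong label at $x\in U$.

Given the past, each uninspected point lies in $U$ independently with probability $\rho$. A nontrivial query therefore finds at most $\rho/(1-\rho)\le2\rho$ new members in expectation. The expected total is at most $2\rho q=d/8\le k/4$. By Markov's inequality, the simulation aborts with probability at most $1/4$.

The whole simulation, including whether it aborts, is independent of the uniform sign $c(x)$. When it does not abort, it outputs $H(x)$. The conditional error probability is thus at least $3/8$. Removing the condition that $x$ is not a training point leaves at least $\frac78\cdot\frac38>\frac14$, which contradicts (8). ∎

### F.2 Lower bound for agnostic learning

**The class.** Put $\gamma=8\epsilon\le1/2$. Choose $\pi:\mathcal X\to[d]$, $s:\mathcal X\to\{\pm1\}$ and $v^*\in\{\pm1\}^d$ independently and uniformly. The class consists of the functions
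$$h_v(x)=s(x)\,v_{\pi(x)},\qquad v\in\{\pm1\}^d,$$
so its VC dimension is at most $d$. Examples have labels $y=h_{v^*}(x)\xi$, where $\xi$ is an independent sign of mean $\gamma$.

The excess error of $H$ is $\gamma\Pr_x[H(x)\ne h_{v^*}(x)]$. The agnostic guarantee therefore implies
$$\Pr[H(x)\ne h_{v^*}(x)]\le\epsilon/\gamma+\delta\le1/4.\tag{9}$$

**What the oracle reveals.** Suppose the oracle complexity is at most $q=\lfloor d/(24\gamma^2)\rfloor$. Condition on distinct training and test points, on the training labels, on the learner's seed, and on the values of $\pi$ and $s$ away from the training points.

Each label $y_i$ is masked by the uniform sign $s(x_i)$, so $v^*$ remains uniform. Given $v^*$, the pairs
$$Z_i=\big(\pi(x_i),\,s(x_i)y_i\big),\qquad i\in[n],$$
are i.i.d. copies of $(j,v_j^*\xi)$ with $j$ uniform in $[d]$.

An oracle answer is determined by the conditioned data and by those $Z_i$ whose points occur in the query. So the learner's output can be computed by adaptively inspecting at most $q$ of the $Z_i$. Given $v^*$, each newly inspected pair is a fresh independent draw. The output is therefore distributed as a fixed function of $q$ i.i.d. such pairs.

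Fix all coordinates of $v^*$ except coordinate $\pi(x)$. The two values of that coordinate give laws for the $q$ pairs whose relative entropy is
$$\frac qd\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3q\gamma^2}d\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The learner thus mispredicts $h_{v^*}(x)$ with conditional probability at least $3/8$. Unconditionally this probability is at least $\frac78\cdot\frac38>\frac14$, which contradicts (9). Hence the oracle complexity exceeds $d/(24\gamma^2)=d/(1536\epsilon^2)$. ∎
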